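# Limits of Joint Error Rate control for aggregated Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff inference is often repeated over $D$ draws and aggregated. The KOPI method does this to bound the False Discovery Proportion, and calibrates its thresholds as if each draw supplied fresh null signs. We study how much confidence the draws can supply when the guarantee must hold for every Knockoff statistic. Let each draw select the positive statistics ranked ahead of its $v$-th negative one. For fixed $k$ and $v$, the worst-case probability that $k$ nulls are selected in every draw has order $D^{-1/\lceil v/k\rceil}$. The lower bound holds for every sampler with almost surely distinct columns, given enough variables. The upper bound is dimension-free and holds when the Knockoffs are independent copies of independent columns given a latent variable. For samplers with both properties, $k$ prespecified nulls beat their Knockoffs in every draw with worst-case probability exactly $1/(1+D(2^k-1))$. Finally, in the setting of the lower bound and at levels below $1/2$, no aggregation scheme bounded by the maximum can raise the valid value of $v$ by more than $O(\sqrt{k\log D}+\log D)$ over a single draw.

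## 1 Introduction

In brain imaging and genomics, a list of selected variables is most useful when it comes with a confidence bound on its False Discovery Proportion (FDP). Knockoffs [2, 5] provide such bounds for conditional variable selection, because the signs of null Knockoff statistics behave like fair coins. Since Knockoffs are random, it is common to draw them several times and aggregate the results.

Blain, Thirion, Grisel and Neuvial [3] combine these ideas in KOPI. They aggregate rank statistics over $D$ draws and calibrate thresholds to control the Joint Error Rate (JER). The calibration simulates independent signs for each draw. It therefore assigns probability $2^{-Dk}$ to the event that $k$ nulls precede every negative statistic in every draw. Actual draws share the same data, which raises a question. If the sampler is chosen as well as possible, how much confidence can $D$ draws add?

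We answer this for guarantees that, like the one sought in [3], hold for every Knockoff statistic. Our lower bounds apply to every *non-degenerate* sampler with enough variables. Our upper bounds apply to *product* samplers, which include Gaussian Knockoffs with $\mathbf S\preceq\boldsymbol\Sigma$ (Definition 1). There are three results.

1. For fixed $k$ and $v$, the worst-case probability that $k$ nulls precede the $v$-th negative statistic in all draws has order $D^{-1/\lceil v/k\rceil}$. The result extends to quantile aggregation (Theorem 1).
2. For $v=1$, we determine this probability within a factor $2e$ for all $k$ and $D$. For $k$ prespecified nulls we find the exact value (Theorem 2).
3. For schemes bounded by the maximum and levels below $1/2$, aggregation raises the valid value of $v$ by at most $O(\sqrt{k\log D}+\log D)$. A gain of order $\sqrt{k\log D}$ is attained at level $1/(D+1)$ for large $k$ (Theorem 3).

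Section 3 sets up the problem and Section 4 establishes these results. Section 5 compares them with the KOPI calibration.

## 2 Related work

For a single draw, Janson and Su [8] obtained the sharp probability of $k$ false discoveries. Simultaneous FDP bounds for one draw appear in [9, 11, 3]. The $\pi$ statistics and their quantile aggregation are due to [12]. Other aggregation methods target expected error proportions [14, 13].

The closest work is that of Ren, Wei and Candès [15], who keep the variables selected by the procedure of [8] in a fraction $\eta$ of the draws. They bound the probability of $k$ false discoveries by $v/(\eta k)$ and give several refinements. Their assumption-free bounds do not vanish as $D$ grows. If null selection frequencies have non-increasing mass functions, their argument gives the rate $1/D$ at $\eta=1$. Our upper bounds instead use a condition on the sampler, which the analyst can check. Theorem 1 also shows that, when $v>k$, no non-degenerate sampler gives the rate $1/D$ uniformly over statistics in large dimension.

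Gimenez and Zou [6] fit one model to $D$ simultaneous Knockoffs. In that setting, $k$ given nulls beat all their copies with probability $(D+1)^{-k}$. Separate fits are preferred in [3] because they can run in parallel. Theorem 2 quantifies the statistical cost of that choice.

Our proofs borrow three combinatorial ideas. The case of one variable is a continuous form of Landau's inequality for tournament scores [10]. For several variables we use the box inequality obtained from repeated Cauchy–Schwarz (see [7]), and random colorings as in [1].

## 3 Refresher on aggregated Knockoffs

**Problem setup.** The data are $\mathbf X\in\mathbb R^{n\times p}$, with columns $X_j$ and $p\ge2$, and a response $\mathbf y$. A *data event* is an event determined by $(\mathbf X,\mathbf y)$. The null set is $\mathcal H_0=\{j:\mathbf y\perp X_j\mid \mathbf X_{-j}\}$. A post hoc bound at level $\alpha$ is a function $V$ with
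$$\mathbb P\big(\forall S:\ |S\cap\mathcal H_0|\le V(S)\big)\ge1-\alpha .$$

**Knockoffs.** A *sampler* consists of a law for $\mathbf X$ and a kernel that generates $\tilde{\mathbf X}$ from $\mathbf X$. Swapping any $X_j$ with $\tilde X_j$ must preserve the joint law. Given the data, the draws $\tilde{\mathbf X}^1,\dots,\tilde{\mathbf X}^D$ are i.i.d. from this kernel. A *statistic* $\mathbf W\in\mathbb R^p$ is a Borel function of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$ such that swapping $X_j$ with $\tilde X_j$ negates $W_j$ and leaves the other coordinates unchanged.

Set $\pi_j=(1+|\{i:W_i\le -W_j\}|)/p$ if $W_j>0$, and $\pi_j=1$ otherwise. For an integer $v\ge1$, one draw *selects*
$$\hat S_v=\big\{j:\ W_j>0,\ |\{i:W_i\le -W_j\}|<v\big\}.$$
This is $\{j:\pi_j\le v/p\}$ when $v<p$. By [8], for every sampler and statistic,
$$\mathbb P(|\hat S_v\cap\mathcal H_0|\ge k)\le\beta(k,v):=\mathbb P\big(\mathrm{Bin}(k+v-1,\tfrac12)\ge k\big),$$
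and the bound is sharp.

**Aggregation schemes.** A scheme $f$ produces $\bar\pi_j=f(\pi_j^1,\dots,\pi_j^D)$. The JER of thresholds $t_1\le\dots\le t_{k_{\max}}$ in $[0,1]$ is the probability that, for some $k\le k_{\max}$, at least $k$ nulls have $\bar\pi_j<t_k$. If it is at most $\alpha$, then
$$V(S)=\min_k\big(k-1+|\{j\in S:\bar\pi_j\ge t_k\}|\big)$$
is a post hoc bound at level $\alpha$ [4].

For $0\le r<D$, let $U_{v,r}$ be the set of variables selected in at least $D-r$ draws. We study the probability
$$\mathbb P\big(|U_{v,r}\cap\mathcal H_0|\ge k\big). \tag{1}$$
It is tied to the JER in two ways.

- If $f\le\max$ and $t_k>v/p$, the JER is at least (1) with $r=0$. This covers the harmonic, geometric, arithmetic and quantile schemes considered in [3].
- If $f$ is the $(D-r)$-th smallest value, the JER lies between the maximum and the sum over $k$ of (1), taken at $v=\lceil pt_k\rceil-1$. Terms with $v<1$ are zero.

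**Samplers.** We use two classes.

**Definition 1.** A sampler is *non-degenerate* if $X_j,\tilde X_j^1,\tilde X_j^2$ are almost surely distinct for every $j$. It is a *product sampler* if there is a latent variable $L$ given which the $2p$ columns of $(\mathbf X,\tilde{\mathbf X})$ are independent, with $X_j$ and $\tilde X_j$ identically distributed.

Independent copies of independent features form a product sampler. Gaussian Knockoffs have row covariance $\boldsymbol\Sigma$ and cross-covariance $\boldsymbol\Sigma-\mathbf S$, with $\mathbf S$ diagonal. They are non-degenerate if $0\prec\mathbf S\prec2\boldsymbol\Sigma$. They form a product sampler if $\mathbf S\preceq\boldsymbol\Sigma$: draw the rows of $L$ from $\mathcal N(0,\boldsymbol\Sigma-\mathbf S)$ and add two independent $\mathcal N(0,\mathbf S)$ noises. In particular, halving any admissible $\mathbf S$ gives a product sampler.

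**Definition 2.** The *worst-case error* of a sampler is the supremum of (1) over all statistics and all laws of $\mathbf y$ given $\mathbf X$. We write:

- $J^+_{D,r}(k,v)$ for its supremum over product samplers, with $n$ and $p$ arbitrary;
- $J^-_{D,r}(k,v)$ for the lower limit, as $p\to\infty$, of its infimum over non-degenerate samplers with $p$ variables.

We omit $r$ when $r=0$.

Thus $J^+$ is an error that every product sampler guarantees, and $J^-$ is an error that no non-degenerate sampler avoids. Independent copies of independent Gaussian features belong to both classes, so $J^-\le J^+$.

## 4 Main contribution: the confidence supplied by $D$ draws

### 4.1 Null columns and block statistics

The upper bounds use the following lemma, proved in Appendix A.1.

**Lemma 1.** *For a product sampler, take $\mathbf y$ independent of $(L,\tilde{\mathbf X})$ given $\mathbf X$. Let $Z$ consist of $L$, $\mathbf y$ and the non-null columns of $\mathbf X$ and $\tilde{\mathbf X}$. Given $Z$, the null columns of $\mathbf X$ and $\tilde{\mathbf X}$ are independent, with $X_j$ and $\tilde X_j$ identically distributed.*

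Write $\omega=(x,\tilde x)$ for these null columns. For $T\subset\mathcal H_0$, let $\omega^T$ be the result of swapping the columns in $T$, and let $x^T$ be its first component. Then $(Z,\omega^T)$ has the law of $(Z,\omega)$. For a data event $A$, we write $x^T\in A$ if $A$ holds after $x$ is replaced by $x^T$.

For the lower bounds, $\mathbf y$ is independent of $\mathbf X$ unless stated otherwise, so all variables are null. The next lemma makes the constructions work for any non-degenerate sampler.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be almost surely distinct random points of a Euclidean space, and let $\mathcal E\subset(0,1)^N$ be Borel. Then*
$$\sup_h\mathbb P\big((h(\xi_1),\dots,h(\xi_N))\in\mathcal E\big)\ge\mathrm{Leb}(\mathcal E),$$
*where $h$ ranges over deterministic Borel maps into $(0,1)$.*

*Proof.* Tile the space by cubes and give each cube an independent uniform label. As the side length tends to zero, the points fall in different cubes with probability tending to one. On that event their labels are i.i.d. uniform. Some fixed labeling does at least as well as the average. ∎

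Take disjoint blocks $K_1,\dots,K_M$ of $k$ variables each. A *corner* of block $b$ is one of the $2^k$ matrices formed by choosing $X_j$ or $\tilde X_j$ for every $j\in K_b$. The *true* corner uses only original columns, and the others are *fake*. Give each corner $z$ of block $b$ the score $h(b,z)$.

**Definition 3 (Block statistic).** For $j\in K_b$, let $|W_j|$ be the largest score in block $b$. The sign of $W_j$ is positive if the winning corner uses $X_j$, and negative otherwise. Set $W_j=0$ if the winner is not unique, or if $j$ lies in no block.

Swapping a column only relabels the corners, so this is a statistic. Under a non-degenerate sampler, the $D$ draws produce $1+D(2^k-1)$ distinct corners per block. By Lemma 2, we may treat all their scores as i.i.d. uniform when proving a lower bound.

### 4.2 The error rate at every threshold

**Theorem 1.** *Let $k,v\ge1$ and $0\le r<D$. Put $m=\lceil v/k\rceil$ and $\rho=(r+1)/D$. There is a constant $C_{k,v}$ depending only on $k$ and $v$ such that*
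$$2^{-k-4}\rho^{1/m}\le J^-_{D,r}(k,v)\le J^+_{D,r}(k,v)\le C_{k,v}\,\rho^{1/m}.$$

For fixed $k$ and $v$ and small $\alpha$, order $\alpha^{-\lceil v/k\rceil}$ draws are therefore necessary and sufficient to certify that $U_{v,0}$ contains fewer than $k$ nulls. The theorem also covers threshold families under quantile aggregation. If $k_{\max}$ and the integers $v_k=\lceil pt_k\rceil-1$ are fixed, with some $v_k\ge1$, the worst-case JER has order $\rho^{1/m^*}$, where $m^*=\max_k\lceil v_k/k\rceil$.

The upper bound rests on the following inequality. It says that null sets cannot be selected very reliably, because they compete with sets created by the Knockoffs. Put
$$B=\binom{k+v-1}{k},\qquad C_0=B^{m+1}\big[(m+1)^{k(m+1)}+km(m+1)\big].$$

**Lemma 3.** *Consider one draw from a product sampler. For each $K\subset\mathcal H_0$ of size $k$, let $A_K$ be a data event, and set*
$$s=\sum_K\mathbb P(A_K,\ K\subset\hat S_v),\qquad \ell=\sum_K\mathbb P(A_K,\ K\not\subset\hat S_v).$$
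*Then $s\le B$ and $s^{m+1}\le C_0\,\ell$.*

*Proof.* Call $K$ *active* at $\omega$ if $x^K\in A_K$. An active set is *served* if $K\subset\hat S_v(\omega^K)$, and *lost* otherwise. By swap invariance, $s$ and $\ell$ are the expected numbers of served and lost sets.

*Step 1: few sets are served at once.* Let $T$ be the union of the sets served at $\omega$, and suppose it is non-empty. Every $j\in T$ has $W_j(\omega)<0$. Choose $j_0\in T$ with the smallest $|W_{j_0}|$, and a served set $K_0$ containing it. At $\omega^{K_0}$, every $i\in T\setminus K_0$ has $W_i\le-W_{j_0}$, and $j_0$ is selected. Hence $|T|\le k+v-1$.

So at most $B$ sets are served, which gives $s\le B$. Also, since $(m+1)k\ge k+v$, one of any $m+1$ disjoint active sets is lost.

Define
$$u_K=\mathbb P(K\text{ is served}\mid Z,x),\qquad \Lambda=\sum_Ku_K,\qquad \Lambda_j=\sum_{K\ni j}u_K .$$
Then $\Lambda\le B$ and $\mathbb E\Lambda=s$. As at most $B$ sets are served, every family $\mathcal F$ of sets satisfies
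$$\mathbb P(\text{some }K\in\mathcal F\text{ is active}\mid Z,x)\ge B^{-1}\sum_{K\in\mathcal F}u_K. \tag{2}$$

*Step 2: disjoint sets.* Partition $\mathcal H_0$ into $R_0,\dots,R_m$. Given $(Z,x)$, the event that some $K\subset R_i$ is active depends only on $\tilde x_{R_i}$. These $m+1$ events are conditionally independent by Lemma 1. If all occur, some set is lost. By (2),
$$\ell\ge B^{-(m+1)}\,\mathbb E\prod_{i=0}^m\sum_{K\subset R_i}u_K .$$
Average this over the partition obtained by coloring the nulls independently and uniformly. This gives
$$\mathbb E\sum_{K_0,\dots,K_m\text{ disjoint}}\ \prod_{i=0}^m u_{K_i}\le B^{m+1}(m+1)^{k(m+1)}\,\ell. \tag{3}$$

*Step 3: overlapping sets.* Let $I_j(\omega)$ indicate that some active set contains $j$. It does not depend on $x_j$. Hence $I_j(\omega)$ and $I_j(\omega^{\{j\}})$ are i.i.d. given $Z$ and the other pairs of columns. Moreover $\mathbb E(I_j\mid Z,x_{-j})=\mathbb E(I_j\mid Z,x)$. Jensen's inequality and (2) give
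$$\mathbb E\big[I_j(\omega)I_j(\omega^{\{j\}})\big]\ge\mathbb E\big[\mathbb E(I_j\mid Z,x)^2\big]\ge B^{-2}\,\mathbb E\Lambda_j^2 .$$
At one of $\omega$ and $\omega^{\{j\}}$ we have $W_j\ge0$. At that configuration, every active set containing $j$ is lost. So the left side is at most twice the expected number of lost sets containing $j$. Summing over $j$,
$$\mathbb E\sum_j\Lambda_j^2\le2kB^2\ell. \tag{4}$$

*Step 4: conclusion.* Expand $\Lambda^{m+1}$ as a sum over tuples $(K_0,\dots,K_m)$. Tuples with two overlapping sets contribute at most $\binom{m+1}2B^{m-1}\sum_j\Lambda_j^2$. By (3) and (4), $\mathbb E\Lambda^{m+1}\le C_0\ell$. Jensen's inequality gives $s^{m+1}\le C_0\ell$. ∎

*Proof of Theorem 1, upper bound.* Let $g_K=\mathbb P(K\subset\hat S_v\mid\mathbf X,\mathbf y)$ and
$$s(\varepsilon)=\sum_K\mathbb E\big[g_K1_{\{g_K\ge1-\varepsilon\}}\big].$$
Apply Lemma 3 with $A_K=\{g_K\ge1-\varepsilon\}$. If $\varepsilon\le1/2$, then $\ell\le2\varepsilon s(\varepsilon)$. If $\varepsilon>1/2$, then $s(\varepsilon)\le B\le C_0^{1/m}$. In both cases,
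$$s(\varepsilon)\le(2C_0\varepsilon)^{1/m}. \tag{5}$$

Take $C_{k,v}=2(2kC_0)^{1/m}$. The claimed bound exceeds one if $kr>D/2$, so assume $kr\le D/2$. Any $k$ members of $U_{v,r}$ are jointly selected in at least $D-kr$ draws. For $N\sim\mathrm{Bin}(D,g)$,
$$\mathbb P(N\ge D-kr)\le\frac{\mathbb E[N1_{\{N\ge D-kr\}}]}{D-kr}\le2g\,\mathbb P\big(\mathrm{Bin}(D-1,1-g)\le kr\big).$$
The last probability equals $\mathbb P(Q\ge1-g)$, where $Q$ is the $(kr+1)$-th smallest of $D-1$ independent uniforms, and $Q=1$ if $kr+1=D$. We have $\mathbb EQ=(kr+1)/D\le k\rho$. By a union bound over $K$, (5) and Jensen's inequality, (1) is at most
$$2\,\mathbb E\,s(Q)\le2(2C_0k\rho)^{1/m}.\qquad∎$$

*Proof of Theorem 1, lower bound.* Use the block statistic with $M=4D$ blocks. Call a score *high* if it exceeds $1-\delta$, where $M2^k\delta=(\rho/4)^{1/m}$. Some true corner is high with probability at least $1-e^{-M\delta}\ge M\delta/2$. Condition on the scores of the true corners, and let $b$ be a block whose true corner is high.

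Call a draw *bad* if it has a high fake corner in block $b$, or at least $m$ high fake corners in total. Each draw is bad with probability at most
$$2^k\delta+(M2^k\delta)^m\le\frac1{4D}+\frac\rho4\le\frac\rho2 .$$
By Markov's inequality, at most $r$ draws are bad with probability at least $1/2$.

In a draw that is not bad, the true corner wins block $b$. For $j\in K_b$, any $i$ with $W_i\le-W_j$ lies in a block won by a high fake corner. There are at most $(m-1)k<v$ such variables, so $K_b\subset\hat S_v$. Therefore
$$J^-_{D,r}(k,v)\ge M\delta/4\ge2^{-k-4}\rho^{1/m}.\qquad∎$$

Theorem 1 also describes the harmonic mean, which KOPI uses, near its smallest value.

**Corollary 1.** *Let $f$ be the harmonic mean and $0<\eta<1$. In Definition 2, replace (1) by the probability that at least $k$ nulls have $\bar\pi_j<(1+\eta)/p$. Both resulting quantities have order $\eta+1/D$, with constants depending only on $k$.*

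*Proof.* Let $\phi_j$ be the fraction of draws with $j\notin\hat S_1$. Then $1-\phi_j\le1/(p\bar\pi_j)\le1-\phi_j/2$. So $\bar\pi_j<(1+\eta)/p$ holds if $\phi_j\le\eta/2$, and it implies $\phi_j<\min(2\eta,1)$. Apply Theorem 1 with $v=1$, first with $r=\lfloor\eta D/2\rfloor$ and then with $r=\min(\lfloor2\eta D\rfloor,D-1)$. ∎

### 4.3 Sharp constants at the smallest threshold

When $v=1$, we can also determine the dependence on $k$. Put $c_1=1$ and $c_k=(k/(k-1))^{k-1}<e$ for $k\ge2$.

**Theorem 2.** *Let $k,D\ge1$.*

*(i) Fix $K\subset\mathcal H_0$ of size $k$. For every product sampler and every statistic,*
$$\mathbb P\big(W^d_j>0\text{ for all }j\in K,\ d\le D\big)\le\frac1{1+D(2^k-1)}.$$
*For every non-degenerate sampler, the supremum of the left side over statistics is at least the right side.*

*(ii) When the $k$ nulls are not specified in advance,*
$$\frac1{1+D(2^k-1)}\le J^-_D(k,1)\le J^+_D(k,1)\le\frac{2c_k}{2^k(D+1)}.$$

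The two ends of (ii) differ by a factor of at most $2e$. So $D$ draws divide the single-draw error $2^{-k}$ by a factor of order $D$, whatever the value of $k$. The proof uses a lemma that passes from one draw to $D$ draws.

**Lemma 4.** *Let $E$ be an event determined by the data and one draw, and let $G:[0,1]\to[0,1]$ be Borel. Suppose that $\mathbb P(A\cap E)\le\int_0^{\mathbb P(A)}G(u)\,du$ for every data event $A$. Then $E$ holds in all $D$ draws with probability at most $\int_0^1G(u)^Ddu$.*

*Proof.* That probability is $\mathbb Eg^D$, where $g=\mathbb P(E\mid\mathbf X,\mathbf y)$. Taking $A=\{g>t\}$ gives
$$\mathbb E(g-t)_+=\mathbb P(A\cap E)-t\,\mathbb P(A)\le\int_0^1(G(u)-t)_+\,du .$$
For $D=1$, take $t=0$. For $D\ge2$, integrate against $D(D-1)t^{D-2}dt$ on $[0,1]$. ∎

*Proof of Theorem 2.* Let $A$ be a data event of probability $a$.

*Lower bounds.* Use the block statistic with the single block $K$. With probability $1/(1+D(2^k-1))$, the true corner has the largest score among the corners of all draws. In that case $K\subset\hat S_1$ in every draw. This proves both lower bounds, for any $p\ge k$.

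*Upper bound in (i).* Let $E$ be the event that $W_j>0$ for all $j\in K$. It holds at no more than one of the configurations $\omega^T$ with $T\subset K$. Hence
$$\mathbb P(A\cap E)\le2^{-k}\,\mathbb P(x^T\in A\text{ for some }T\subset K).$$
Let $Y_K=\prod_{T\subset K}1_{\{x^T\notin A\}}$. For $j\in K$, it is the product of $Y_{K\setminus\{j\}}(\omega)$ and $Y_{K\setminus\{j\}}(\omega^{\{j\}})$. These factors are i.i.d. given $Z$ and the pairs other than $j$, so $\mathbb EY_K\ge(\mathbb EY_{K\setminus\{j\}})^2$. Induction gives the box inequality $\mathbb EY_K\ge(1-a)^{2^k}$. Therefore
$$\mathbb P(A\cap E)\le2^{-k}\big(1-(1-a)^{2^k}\big)=\int_0^a(1-u)^{2^k-1}du,$$
and Lemma 4 gives the claim.

*Upper bound in (ii).* Fix $R\subset\mathcal H_0$ and put $\tau=2^{1-k}$. Let $E_R$ be the event that $\hat S_1$ contains at least one null in $R$ and at least $k-1$ nulls outside $R$.

Order the nulls by decreasing $|W_j|$, breaking ties by index. Swaps preserve this order. On $E_R$, the first null in $R$ and the first $k-1$ nulls outside $R$ have positive statistics. Fix $\omega$, and consider the two families $(\omega^T)$ and $(\omega^{T\cup R})$ indexed by $T\subset\mathcal H_0\setminus R$. The event $E_R$ never holds in one of the families, and it holds for at most a fraction $\tau$ of the other.

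Let $\mu$ and $\mu'$ be the fractions of sets $T$ with $x^T\in A$ and with $x^{T\cup R}\in A$. Put $\nu=\min(\mu/\tau,1)$ and $\nu'=\min(\mu'/\tau,1)$. Averaging over both families,
$$\mathbb P(A\cap E_R)\le\frac\tau2\,\mathbb E\max(\nu,\nu')\le\frac\tau2\Big(1-\mathbb E\big[(1-\nu)(1-\nu')\big]\Big).$$
The variables $\nu$ and $\nu'$ are i.i.d. given $Z$ and the pairs outside $R$, and $\mathbb E\nu\le\min(a/\tau,1)$. Thus
$$\mathbb P(A\cap E_R)\le\frac\tau2\big(1-(1-a/\tau)_+^2\big)=\int_0^a(1-u/\tau)_+\,du .$$
By Lemma 4, $E_R$ holds in all draws with probability at most $\tau/(D+1)$.

Now put each null in $R$ independently with probability $1/k$. Any given set of $k$ nulls has exactly one member in $R$ with probability $1/c_k$. If this happens for $k$ nulls in $U_{1,0}$, then $E_R$ holds in all draws. So (1) is at most $c_k\tau/(D+1)$. ∎

The extremal behavior in (i) also occurs with a natural statistic. Let $\mathbf X$, $\mathbf y$ and the Knockoffs have independent standard Gaussian entries. Score a corner $z$ by its interaction with the response, $|\sum_iy_i\prod_{j\in K}z_{ij}|$. The sums for distinct corners are uncorrelated and have equal variance. By the central limit theorem, the resulting block statistic attains the bound as $n\to\infty$.

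Theorem 2 limits all post hoc bounds based on $\pi$ statistics, including those that use no thresholds. Let $k_\alpha$ be the smallest $k\ge1$ with $1+D(2^k-1)\ge1/\alpha$. Call the outcome *perfect for $S$* if, in every draw, $\pi_j=1/p$ on $S$ and $\pi_j=1$ elsewhere.

**Corollary 2.** *Fix a non-degenerate sampler. Let $V$ be a deterministic function of $(\pi^1,\dots,\pi^D)$ that is a post hoc bound at level $\alpha$ for every statistic and every law of $\mathbf y$ given $\mathbf X$. At the outcome that is perfect for $S$,*
$$V(S)\ge\min(|S|,k_\alpha-1).$$
*For product samplers, $V(S)=|S\setminus U_{1,0}|+k_\alpha+2$ is a post hoc bound at level $\alpha$. It equals $k_\alpha+2$ at that outcome.*

The proof is in Appendix A.2.

### 4.4 How far aggregation can raise a threshold

Long lists of discoveries require large $k$. Let
$$v^*(k,\alpha)=\max\{v\ge0:\beta(k,v)\le\alpha\}$$
be the best single-draw value of $v$ when only rank $k$ is controlled.

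**Theorem 3.** *Let $D\ge2$ and $\gamma=\log(16D)$.*

*(i) For all $k\ge1$ and $0<\alpha<1/2$, the inequality $J^-_D(k,v)\le\alpha$ implies*
$$v\le v^*(k,\alpha)+5\sqrt{k\gamma}+7\gamma .$$

*(ii) At $\alpha=1/(D+1)$, we have $J^+_D(k,k)\le\alpha$ for every $k$. Moreover, as $k\to\infty$,*
$$k-v^*(k,\alpha)=(\sqrt2\,z_D+o(1))\sqrt k,$$
*where $z_D$ is the upper $\alpha$-quantile of the standard normal law.*

The proof is in Appendix A.3. Since $z_D\sim\sqrt{2\log D}$, the constant $5$ cannot be replaced by any number below $2$.

To read (i) in terms of the JER, fix $k$, $D$ and $\alpha<1/2$, and let $p$ be large. Take any non-degenerate sampler and any scheme $f\le\max$. A threshold family that controls the JER for all statistics must then satisfy
$$pt_k\le v^*(k,\alpha)+1+5\sqrt{k\gamma}+7\gamma .$$
For fixed $\alpha$ we have $v^*(k,\alpha)\sim k$. Improving on it by a constant factor therefore requires a number of draws exponential in $k$.

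## 5 Numerical illustration

Take the harmonic mean, $k_{\max}=k$, $t_1=\dots=t_{k-1}=0$ and $t_k=(1+\frac1{2D})/p$. By the inequalities in the proof of Corollary 1, the JER equals (1) with $v=1$ and $r=0$. In the KOPI simulation, this event occurs exactly when the first $k$ signs are positive in all draws, which has probability $2^{-Dk}$.

The table evaluates our formulas at $D=50$, the value used in [3].

| $k$ | One draw | Upper bound, product samplers | Lower bound on the worst case, non-degenerate samplers | KOPI simulation |
|---|---|---|---|---|
| 1 | 0.5 | 0.0196 | 0.0196 | $2^{-50}$ |
| 2 | 0.25 | 0.0196 | 0.0066 | $2^{-100}$ |
| 3 | 0.125 | 0.0110 | 0.0028 | $2^{-150}$ |
| 5 | 0.031 | 0.0030 | 0.0006 | $2^{-250}$ |

The proof of the aggregated guarantee in [3, Theorem 3] needs the simulated JER to dominate the true one. For $D\ge2$ we have $1+D(2^k-1)<2^{Dk}$. So, under every non-degenerate sampler, this domination fails for some statistic. The single-draw JER results of [3] are unaffected.

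## 6 Discussion

With a product sampler, repeated draws increase confidence for every statistic and in every dimension. In the worst case the gain is polynomial in $D$, with exponent $1/\lceil v/k\rceil$, and no non-degenerate sampler does better in large dimension.

The lower bounds concern guarantees that hold for all statistics. A particular choice, such as the Lasso coefficient difference, may allow better thresholds. The upper bounds need some condition on the sampler: for independent standard Gaussian features, $\tilde{\mathbf X}=-\mathbf X$ is a valid Knockoff whose draws all coincide. We have not treated Gaussian upper bounds outside the range $\mathbf S\preceq\boldsymbol\Sigma$.

Two quantitative questions remain open. The constants in Theorem 1 are far apart when $k$ and $v$ are large. The gain of order $\sqrt{k\log D}$ is shown to be attainable at level $1/(D+1)$, and we do not know whether it is attainable at each fixed level as $D$ grows.

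## A Proofs

### A.1 Proof of Lemma 1

Let $\varphi$ be bounded and Borel, and put $\psi(\mathbf X)=\mathbb E[\varphi(\mathbf y)\mid\mathbf X]$. For each null $j$, $\psi(\mathbf X)$ is almost surely a function of $\mathbf X_{-j}$. This remains true given $L$, for almost every value of $L$.

Given $L$ the columns are independent, so integrating out any one null column leaves $\psi$ unchanged almost surely. Integrating them out in turn shows that
$$\mathbb E[\varphi(\mathbf y)\mid L,\mathbf X,\tilde{\mathbf X}]=\psi(\mathbf X)$$
is almost surely a function of $L$ and the non-null columns of $\mathbf X$. Hence $\mathbf y$ is independent of the null pairs given $L$ and the non-null pairs. The null pairs therefore have the same law given $Z$ as given $L$. ∎

### A.2 Proof of Corollary 2

Let $k=\min(|S|,k_\alpha-1)$, which we may assume is positive. Choose $K\subset S$ of size $k$, and put $T=S\setminus K$. By non-degeneracy and Fubini's theorem, there is $\theta\in\mathbb R^T$ such that
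$$\sum_{j\in T'}\theta_j(X_j-\tilde X_j)\ne0\quad\text{almost surely, for every non-empty }T'\subset T.$$
Set $\mathbf y=\sum_{j\in T}\theta_jX_j$. Then $K\subset\mathcal H_0$.

Define the statistic as follows. On $T$, find the corner $z$ with $z\theta=\mathbf y$. Set $W_j=1$ if it uses $X_j$, and $W_j=-1$ otherwise. If there is no unique such corner, set $W_j=0$. Use the block statistic on $K$, and set $W_j=0$ outside $S$.

Almost surely $W_j=1$ on $T$. Since $k<k_\alpha$, we have $1/(1+D(2^k-1))>\alpha$. By Lemma 2, some score function makes the outcome perfect for $S$ with probability greater than $\alpha$. As $|S\cap\mathcal H_0|\ge k$, validity forces $V(S)\ge k$ at that outcome.

For the second claim, Theorem 2(ii) gives
$$J^+_D(k_\alpha+3,1)\le\frac{2e}{8\cdot2^{k_\alpha}(D+1)}\le\frac1{1+D(2^{k_\alpha}-1)}\le\alpha .$$
So $U_{1,0}$ contains at most $k_\alpha+2$ nulls with probability at least $1-\alpha$. ∎

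### A.3 Proof of Theorem 3

**Lemma 5.** *Let $\Delta=\lceil\sqrt{2k\gamma}+3\gamma\rceil$ and $1\le w\le k+1$. Then*
$$J^-_D(k,w+2\Delta)\ge\frac{\beta(k,w)}{8D}.$$
*If $w=k+1$, the left side is also at least $3/4$.*

*Proof.* Put $v=w+2\Delta$ and $\lambda=w-1+\Delta$. Let $N$ and $N'$ be independent Poisson variables of mean $\lambda$. We have $\Delta^2\ge2k\gamma+3\gamma\Delta\ge2\gamma(\lambda+\Delta/3)$, so Bernstein's inequality gives
$$\mathbb P(N\notin[w-1,v-1])\le2\exp\Big(-\frac{\Delta^2}{2(\lambda+\Delta/3)}\Big)\le\frac1{8D}. \tag{6}$$

Take $M$ disjoint groups of $H>\lambda$ variables each. Call a column $z$ of variable $j$ *marked* if $h(j,z)<\lambda/H$. In a given draw, call a group *open* if its original and Knockoff columns carry at least $k+w-1$ marks in total. This property is invariant under swaps. Define the statistic
$$W_j=1_{\{X_j\text{ marked}\}}-1_{\{\tilde X_j\text{ marked}\}}$$
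on open groups, and $W_j=0$ elsewhere.

By Lemma 2 we may treat the marks as independent. Let $N_b^0$ count the marked original columns in group $b$, and let $N_b^d$ count its marked Knockoff columns in draw $d$. As $H\to\infty$, these counts converge jointly to independent Poisson variables of mean $\lambda$. The probability that some variable has two marked columns tends to zero. Since $J^-$ is a lower limit in $p$, we may compute in this limit.

Let $G_b$ be the event that:

- $N_b^0\ge k$;
- $N_b^d\in[w-1,v-1]$ for every $d\ge1$;
- no other group is open in any draw.

On $G_b$, group $b$ is the only open group in every draw, so the events $G_b$ are disjoint. Each draw then has fewer than $v$ negative statistics, so the marked originals of group $b$ all lie in $U_{v,0}$.

Put $q=\mathbb P(N+N'\ge k+w-1)$ and $M=1+\lfloor1/(4Dq)\rfloor$. The three conditions defining $G_b$ are independent. The second has probability at least $7/8$ by (6). The third has probability at least $1-D(M-1)q\ge3/4$. Hence
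$$J^-_D(k,v)\ge\frac M2\,\mathbb P(N\ge k)\ge\frac{\mathbb P(N\ge k)}{8Dq}.$$
Given $N+N'$, the variable $N$ is binomial with success probability $1/2$. So $\mathbb P(N\ge k)\ge q\,\beta(k,w)$, which proves the first claim.

If $w=k+1$, take $M=1$ instead. By (6), $G_1$ has probability at least $1-(D+1)/(8D)\ge3/4$. ∎

*Proof of (i).* Let $u=v^*(k,\alpha)+1$. Then $\beta(k,u)>\alpha$, and $u\le k$ because $\beta(k,k)=1/2$. Put $t=\lceil2\sqrt{k\gamma}\rceil$ and $w=\min(u+t,k+1)$. We claim that $J^-_D(k,w+2\Delta)>\alpha$.

If $w=k+1$, this follows from the second part of Lemma 5. Otherwise $w=u+t\le k$. The quantity $\beta(k,v)$ is the probability of fewer than $v$ tails before the $k$-th head in fair coin tosses. The negative binomial mass function is log-concave, so $\beta(k,v)$ is log-concave in $v$. Together with Hoeffding's inequality, this gives
$$\frac{\beta(k,u+t)}{\beta(k,u)}\ge\frac{\beta(k,k)}{\beta(k,k-t)}\ge\frac12e^{t^2/(4k)}\ge8D .$$
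The first part of Lemma 5 now proves the claim.

Since $J^-_D(k,v)$ is non-decreasing in $v$, the inequality $J^-_D(k,v)\le\alpha$ implies
$$v\le v^*(k,\alpha)+t+2\Delta\le v^*(k,\alpha)+(2+2\sqrt2)\sqrt{k\gamma}+6\gamma+3 .$$
This proves (i), because $\gamma\ge\log32>3$. ∎

*Proof of (ii).* Let $E=\{|\hat S_k\cap\mathcal H_0|\ge k\}$. We first show that $E$ cannot hold at both $\omega$ and $\omega^{\mathcal H_0}$. Otherwise, choose $k$ selected nulls at each configuration. Let $j$ have the smallest $|W_j|$ among these $2k$ variables. At the configuration where $j$ is selected, the $k$ variables chosen at the other one satisfy $W_i\le-W_j$. This contradicts $j\in\hat S_k$.

Since $x$ and $\tilde x$ are i.i.d. given $Z$, every data event $A$ of probability $a$ satisfies
$$\mathbb P(A\cap E)\le\tfrac12\,\mathbb P(x\in A\text{ or }\tilde x\in A)\le\tfrac12\big(1-(1-a)^2\big)=\int_0^a(1-u)\,du .$$
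Lemma 4 gives $J^+_D(k,k)\le1/(D+1)$.

Finally, let $\Phi$ be the standard normal distribution function. For fixed $c>0$, the central limit theorem gives $\beta(k,\lfloor k-c\sqrt k\rfloor)\to1-\Phi(c/\sqrt2)$. Monotonicity of $\beta(k,\cdot)$ yields the expansion of $v^*(k,\alpha)$. ∎
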